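# THE ORDER OF THE MEAN KOLMOGOROV DISTANCE IN THE WORST DIRECTION FOR EVERY DISTRIBUTION, WITH TAIL BOUNDS FOR DISTRIBUTIONS THAT VANISH ON HYPERPLANES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D_n$ be the largest Kolmogorov distance, over all one-dimensional projections, between a distribution $P$ on $R^d$ and the empirical measure of $n$ independent observations. We determine $ED_n$ up to absolute constants for every $P$, $n$ and $d$. Its order is $n^{-1/2}\sum_{k\le n}k^{-1/2}q_k$, where $q_k$ is the probability that an observation falls outside the affine hull of $k$ others. In particular, for $n\ge d$ the worst-case rate $\sqrt{d/n}$ is attained by every $P$ that gives no mass to hyperplanes. For every such $P$ we also bound the tail of $D_n$ from below, and show that the factor $(en/d)^d$ in the inequalities of Huber and Zhu can be lowered to $(n/d)^{(1/2+o(1))d}$, and no further, as $d$ and $n/d$ tend to infinity.

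## § 1. Introduction

Let $X_0,X_1,X_2,\dots$ be independent with distribution $P$ on $R^d$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. A half-space is a set $H=\{x:a\cdot x<t\}$, where we allow $a=0$. Put

$$D_n=\sup_H|P_n(H)-P(H)|,\qquad \eta(n,d,\varepsilon)=\Pr(D_n>\varepsilon),\qquad \nu=n/d. \tag{1.1}$$

The letters $c$ and $C$ denote positive absolute constants whose values may change.

Huber [2] bounded $\eta$ for spherically symmetric $P$. Zhu [1] proved

$$\eta(n,d,\varepsilon)\le 4(en/d)^d(2\pi d)^{-1/2}\exp(-2n(\varepsilon-d/n)^2),\qquad \varepsilon>d/n, \tag{1.2}$$

under geometric conditions designed to cover elliptical distributions and the uniform distribution on a square. These conditions include continuity of all one-dimensional marginals, that is,

$$P(L)=0\quad\text{for every affine hyperplane }L. \tag{1.3}$$

Better upper bounds are now known for all $P$. Chaining gives $ED_n\le C\sqrt{d/n}$ (see [5]). Talagrand's inequality [6, Theorem 1.1], combined with Haussler's covering bound [7], gives

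$$\eta(n,d,\varepsilon)\le (Cn\varepsilon^2/d)^{d+1}\exp(-2n\varepsilon^2)\qquad\text{when } n\varepsilon^2\ge Cd. \tag{1.4}$$

This leaves open a question raised by Zhu's approach: how much can an assumption on $P$ gain over the bounds that hold for all $P$?

The lower bounds known to us concern particular distributions. Long [8] treated the sphere, and Balcan and Long [9] treated log-concave distributions, through packings of half-spaces. Projections of Gaussian samples are studied in [10, 11]. The lower bounds of Kontorovich and Larsen [12] use specially constructed distributions. On the vertices of a simplex, $D_n$ is the total variation distance, whose mean was estimated by Berend and Kontorovich [13]. For tails of Gaussian limit processes in fixed dimension, see [14].

Here we answer the question for the mean, with no assumption on $P$. Define

$$q_k=\Pr\{X_0\notin \operatorname{aff}(X_1,\dots,X_k)\},\qquad d_n(P)=\Big(\sum_{k=1}^n(\sqrt k-\sqrt{k-1})\,q_k\Big)^2. \tag{1.5}$$

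We prove that $ED_n$ lies between two absolute multiples of $\sqrt{d_n(P)/n}$. Thus its order depends only on the affine dependences among sample points. Under (1.3) we have $d_n(P)=\min(n,d)$, so no further assumption of symmetry, smoothness or approximately low dimension can improve the rate.

Under (1.3) we also prove a lower bound for $\eta$ with absolute constants. It shows that the best factor in an inequality of the form (1.2) is about the square root of Zhu's when $d$ and $\nu$ are large, whichever such $P$ is chosen.

Both lower bounds use the rescaling of vectors due to Tyler [15], Barthe [16] and Forster [17]. That rescaling, together with a decomposition along subspaces, has also been used in algorithms for learning half-spaces [18].

Section 2 contains the theorems and their proofs, and Section 3 gives examples. Section 4 returns to the testing problem of [1] and to Öhrvik's empirical formulas.

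## § 2. Probability Inequalities

The sequence $q_k$ is nonincreasing, and

$$r_k:=q_1+\dots+q_k=E\dim\operatorname{aff}(X_0,\dots,X_k).$$

Hence $q_k\le r_k/k$ and $r_{2k}\le 2r_k$. Grouping the terms of (1.5) dyadically in one direction, and exchanging the order of summation in the other, we get

$$c\sum_{j\ge0:\,2^j\le n}2^{-j/2}r_{2^j}\le\sqrt{d_n(P)}\le C\sum_{j\ge 0:\,2^j\le n}2^{-j/2}r_{2^j}. \tag{2.1}$$

The relative entropy of the Bernoulli law with mean $p+\varepsilon$ with respect to that with mean $p$ is

$$I_p(\varepsilon)=\int_0^\varepsilon\frac{(\varepsilon-s)\,ds}{\frac14-(p-\frac12+s)^2}. \tag{2.2}$$

Write $I=I_{1/2}$. The inequality $(\frac14-y^2)^{-1}\ge4+16y^2$, and the reverse inequality with $24$ in place of $16$ for $|y|\le\frac14$, give

$$I_p(\varepsilon)\ge2\varepsilon^2+\tfrac49\varepsilon^4,\qquad\text{and}\qquad I(\varepsilon)\le2\varepsilon^2+2\varepsilon^4\ \text{ for }\varepsilon\le\tfrac14. \tag{2.3}$$

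**Theorem 1.** *For every distribution $P$ on $R^d$, or on a separable Hilbert space, and every $n\ge1$,*

$$0.03\sqrt{d_n(P)/n}\le ED_n\le C\sqrt{d_n(P)/n}. \tag{2.4}$$

*If $P$ is a distribution on $R^d$ satisfying (1.3), then $d_n(P)=\min(n,d)$.*

**Theorem 2.** *Let $P$ on $R^d$ satisfy (1.3). Let $\sqrt{d/n}\le\varepsilon\le1/4$ and $\lambda=n\varepsilon^2/d$. Then*

$$\eta(n,d,\varepsilon)\ge c^d\,\frac{\lambda^{d-1}}{(\log(e\lambda))^{(d+1)/2}}\,\exp(-nI(\varepsilon)). \tag{2.5}$$

**Theorem 3.** *Let $P$ on $R^d$ satisfy (1.3), and let $\nu\ge256$. Let $A_n(P)$ be the least $A$ such that $\eta(n,d,\varepsilon)\le A\exp(-2n\varepsilon^2)$ for all $\varepsilon>0$. Then*

$$c^d\,\frac{\nu^{(d-1)/2}}{(\log\nu)^{(d+1)/2}}\le A_n(P)\le(C\nu\log\nu)^{(d+1)/2}. \tag{2.6}$$

*Consequently $\log A_n(P)=(\frac12+o(1))\,d\log\nu$ as $d,\nu\to\infty$, uniformly over such $P$. The upper bound in (2.6) does not need (1.3).*

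For $d/n<\varepsilon\le1$, the shift by $d/n$ in (1.2) changes the exponent by at most $4d$. So (2.6), with other constants, also describes the best factor in that form of the inequality.

Below, $\sigma_1,\sigma_2,\dots$ are independent random signs, and $\operatorname{sgn}0=0$. We use two standard facts from [5, Chapters 2.2, 2.3 and 2.6]. The first is symmetrization:

$$\tfrac12E\sup_f\Big|\sum_{i\le n}\sigma_i(f(X_i)-Pf)\Big|\le nE\sup_f|P_nf-Pf|\le2E\sup_f\Big|\sum_{i\le n}\sigma_if(X_i)\Big|. \tag{2.7}$$

The second is the chaining bound for Vapnik–Červonenkis classes. For fixed points $x_1,\dots,x_N$ in an affine subspace of dimension $r$, it gives

$$E\sup_H\Big|\sum_{i\le N}\sigma_i1_H(x_i)\Big|\le C\sqrt{(r+1)N}. \tag{2.8}$$

The lower bound in Theorem 1 rests on the following lemma.

**Lemma 1.** *Let $v_1,\dots,v_n$ be fixed vectors. Let $B\subset\{1,\dots,n\}$ be a random set such that $(v_i)_{i\in B}$ is always a basis of their span, and put $\ell_i=\Pr(i\in B)$. Then*

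$$E\max_a\sum_{i=1}^n\sigma_i\operatorname{sgn}(a\cdot v_i)\ge\sqrt{\frac2{\pi e}}\sum_{i=1}^n\sqrt{\ell_i}. \tag{2.9}$$

*Proof.* Identify the span with $R^r$; the case $r=0$ is trivial. We first rescale the vectors as in [16]. For $t\in R^n$, the Cauchy–Binet formula gives

$$F(t):=\log\det\sum_ie^{t_i}v_iv_i^T=\log\sum_S\det((v_i)_{i\in S})^2\exp\Big(\sum_{i\in S}t_i\Big),$$

where $S$ runs over the bases. Since $\ell\cdot t\le\max_S\sum_{i\in S}t_i$, the function $F(t)-\ell\cdot t$ is bounded below. Given $\delta>0$, choose $t$ to minimize $F(t)-\ell\cdot t+\delta\sqrt{1+|t|^2}$. Then $h=\nabla F(t)$ satisfies $|h-\ell|\le\delta$.

Let $\Pi$ be the orthogonal projection of $R^n$ onto $\{(e^{t_i/2}a\cdot v_i)_{i\le n}:a\in R^r\}$. Differentiation of the determinant shows that $h_i=\Pi_{ii}$. Take a standard Gaussian vector $g$ independent of $\sigma$, and set

$$y=\Pi(\sigma+g).$$

There is an $a$ with $\operatorname{sgn}y_i=\operatorname{sgn}(a\cdot v_i)$ for all $i$. So the left side of (2.9) is at least $\sum_iE\sigma_i\operatorname{sgn}y_i$.

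If $h_i=0$, then $y_i=0$. Otherwise

$$y_i=h_i\sigma_i+\sqrt{h_i}\,(U+G),\qquad U=h_i^{-1/2}\sum_{j\ne i}\Pi_{ij}\sigma_j,$$

where $G$ is standard normal and $\sigma_i,U,G$ are independent. As $\Pi^2=\Pi$, we have $EU^2=1-h_i$. By Jensen's inequality,

$$E\sigma_i\operatorname{sgn}y_i=\Pr(|U+G|<\sqrt{h_i})=E\int_{-\sqrt{h_i}}^{\sqrt{h_i}}\frac{e^{-(s-U)^2/2}}{\sqrt{2\pi}}\,ds\ge\sqrt{\frac{2h_i}{\pi}}\;e^{-(h_i/3+1-h_i)/2}\ge\sqrt{\frac{2h_i}{\pi e}}.$$

Sum over $i$ and let $\delta\to0$. ∎

**Proof of Theorem 1.** Under (1.3), $q_k=1$ for $k\le d$ and $q_k=0$ for $k>d$. This gives the last assertion.

*Lower bound.* Condition on $X_0,\dots,X_n$ and put $v_i=X_i-X_0$. List $1,\dots,n$ in uniformly random order. Place $i$ in $B$ when $v_i$ is outside the span of the vectors listed before it. Let $b_{ik}\in[0,1]$ be the probability of this event, given that $i$ is in position $k$. Then $\ell_i=n^{-1}\sum_kb_{ik}$, and averaging over the sample gives $Eb_{ik}=q_k$.

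Since $1/(2\sqrt s)$ is decreasing,

$$\sum_{k=1}^nb_{ik}(\sqrt k-\sqrt{k-1})=\int_0^n\frac{b_{i,\lceil s\rceil}}{2\sqrt s}\,ds\le\int_0^{n\ell_i}\frac{ds}{2\sqrt s}=\sqrt{n\ell_i}.$$

Write $f_a(x)=\operatorname{sgn}(a\cdot(x-X_0))$. Lemma 1 now yields

$$E\max_a\sum_{i=1}^n\sigma_if_a(X_i)\ge\sqrt{\frac2{\pi e}}\,\sqrt{n\,d_n(P)}. \tag{2.10}$$

Given $X_0$, each $f_a$ is a difference of two indicators of half-spaces, so $|P_nf_a-Pf_a|\le2D_n$. Also $|Pf_a|\le1-P(\{X_0\})$, and this bound has mean $q_1$. By the first inequality in (2.7),

$$E\max_a\sum_{i=1}^n\sigma_if_a(X_i)\le4nED_n+q_1\sqrt n. \tag{2.11}$$

It remains to absorb the last term. A nondegenerate Gaussian direction almost surely gives different projections to two given distinct points. By Fubini's theorem there is therefore an $a$ with $\Pr(a\cdot X_0\ne a\cdot X_1)=q_1$. Let $t$ be a median of $a\cdot X_0$. The atom at $t$ has mass at most $\sqrt{1-q_1}\le1-q_1/2$. Hence one of the two open half-spaces bounded by $\{a\cdot x=t\}$, say $H$, satisfies $q_1/4\le P(H)\le1/2$.

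For this $H$ we have $|1_H-P(H)|\ge q_1/4$ everywhere. By (2.7) and Khintchine's inequality with constant $1/\sqrt2$,

$$2nED_n\ge\sqrt{n/2}\;q_1/4.$$

So the right side of (2.11) is at most $(4+8\sqrt2)\,nED_n$. Since $\sqrt{2/(\pi e)}/(4+8\sqrt2)>0.03$, the lower bound follows from (2.10).

*Upper bound.* Take a second, independent sample $Y_1,Y_2,\dots$ from $P$, and let $V_k=\operatorname{aff}(Y_1,\dots,Y_k)$. Then $EP(V_k^c)=q_k$ and $E\dim V_k\le r_k$. Define $J$ by $2^J\le n<2^{J+1}$, and put

$$S_j=V_{2^{j+1}}\setminus V_{2^j}\quad(0\le j<J),\qquad S_J=V_{2^J}^c,\qquad \Delta_j=\sup_H|(P_n-P)(H\cap S_j)|.$$

The sets $S_j$ and the point $Y_1$ partition the space, and $(P_n-P)(\{Y_1\})=-\sum_j(P_n-P)(S_j)$. Thus $D_n\le2\sum_{j\le J}\Delta_j$.

Let $j<J$ and condition on the $Y$'s. If $S_j$ is nonempty, then $\dim V_{2^{j+1}}\ge1$. Apply (2.7), and then (2.8) to the sample points that fall in $S_j$. This gives

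$$E(\Delta_j\mid Y_1,Y_2,\dots)\le C\sqrt{P(S_j)\dim V_{2^{j+1}}/n}.$$

By the Cauchy–Schwarz inequality,

$$E\Delta_j\le C\sqrt{q_{2^j}r_{2^{j+1}}/n}\le Cn^{-1/2}2^{-j/2}r_{2^j}.$$

The last bound also holds for $j=J$, because $E\Delta_J\le2q_{2^J}\le2^{1-J}r_{2^J}$ and $2^J>n/2$. Sum over $j$ and use (2.1). ∎

For Theorem 2 we need many well separated half-spaces of probability close to $1/2$. Write $\rho(H,H')=P(H\triangle H')$.

**Lemma 2.** *Assume (1.3), and let $0<\theta\le1/8$. There is a probability measure $\mu$ on the half-spaces with $\frac12-\theta\le P(H)\le\frac12$ such that, for every half-space $H_0$ and $0<R\le1$,*

$$\mu\{H:\rho(H,H_0)\le R\}\le\theta^{-1}C^dR^d(\log(e/R))^{(d+1)/2}. \tag{2.12}$$

*Proof.* Put $m=d+1$, and let $X$ have distribution $P$.

1) *Normalization* (as in [15, 17]). Let $w=(1,X)/|(1,X)|\in R^m$. By (1.3) and compactness, there is $\kappa\in(0,1)$ with $\Pr(|b\cdot w|<\kappa)\le1/(2m)$ for every unit vector $b$.

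If $\det T=1$, then $|Tw|\ge\|T\|^{1-m}$ always, and $|Tw|\ge\kappa\|T\|$ with probability at least $1-1/(2m)$. Therefore

$$E\log|Tw|\ge\log\kappa+\tfrac12\log\|T\|.$$

So the left side attains its minimum over $\{\det T=1\}$ at some $T$. Put $u=u(X)=Tw/|Tw|$. Differentiating along $e^{sM}T$ with $\operatorname{tr}M=0$ gives $Eu^TMu=0$. Hence

$$|u|=1,\qquad Euu^T=m^{-1}\,\mathrm{Id}.$$

The half-spaces are exactly the sets $H_b=\{x:b\cdot u(x)>0\}$ with $|b|=1$, and $\Pr(b\cdot u=0)=0$ for each such $b$.

2) *Volumes.* Define symmetric compact convex sets

$$K_R=\{E[f(X)u]:|f|\le1,\ E|f(X)|\le R\},\qquad Z=K_1.$$

Note that $RZ\subset K_R$. Let $u_1,\dots,u_m$ be independent copies of $u$. The volume formula for zonoids [20] and Hadamard's inequality give the following estimate, which goes back to Ball [19]:

$$\operatorname{vol}Z=\frac{2^m}{m!}E|\det(u_1,\dots,u_m)|\ge\frac{2^m}{m!}E\det(u_1,\dots,u_m)^2=(2/m)^m.$$

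For $s\ge0$, the support function of $K_R$ at $g$ is at most $Rs+E_X(|g\cdot u|-s)_+$. Take $g$ standard Gaussian and $s=\sqrt{2\log(e/R)}$. The mean of this bound is at most $R(s+1)$. Urysohn's inequality then gives $(\operatorname{vol}K_R)^{1/m}\le CR(s+1)/m$. Therefore

$$\operatorname{vol}K_R/\operatorname{vol}Z\le\big(CR\sqrt{\log(e/R)}\big)^m. \tag{2.13}$$

3) *Half-spaces as boundary points of $Z$.* Put $\Phi(H)=E[(2\cdot1_H(X)-1)u]$. Among functions with $|f|\le1$, the quantity $b\cdot E[f(X)u]$ is maximized by $f=\operatorname{sgn}(b\cdot u)$, and this maximizer is unique up to null sets. Every boundary point of $Z$ maximizes some nonzero linear functional. Hence $\Phi$ is a bijection from the half-spaces modulo null sets onto $\partial Z$.

The map $\Phi$ is continuous for $\rho$. Its domain is compact, being the image of the unit sphere under the continuous map $b\mapsto H_b$. So $\Phi$ is a homeomorphism, and

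$$\psi(\zeta)=P(\Phi^{-1}(\zeta))-\tfrac12$$

is a continuous odd function on $\partial Z$. Moreover, $\rho(H,H_0)\le R$ implies $\Phi(H)\in\Phi(H_0)+2K_R$.

4) *The measure.* Choose $z,z'$ uniformly in $Z$ and $t$ uniformly in $[-\theta,\theta]$, all independently. Almost surely $\Gamma=\partial Z\cap\operatorname{span}(z,z')$ is a symmetric closed curve. We select $\zeta\in\Gamma$ as follows.

(a) If $\max_\Gamma\psi\ge\theta$, then $\psi$ takes the value $t$ on $\Gamma$. Let $\zeta$ be the first such point, starting from the ray through $z$ and turning towards $z'$.

(b) Otherwise $|\psi|<\theta$ on $\Gamma$. Let $\zeta$ be the point on the ray through $z$.

Let $H=\Phi^{-1}(\zeta)$, with a representative chosen through a Borel section of $b\mapsto\Phi(H_b)$. Then $|P(H)-\frac12|\le\theta$.

Fix $H_0$, put $\zeta_0=\Phi(H_0)$, and suppose that $\rho(H,H_0)\le R$. In case (a), two independent events must occur. One is $|t-\psi(\zeta_0)|\le R$, of probability at most $R/\theta$. The other is that $\Gamma$ meets $\zeta_0+2K_R$.

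A point $\alpha z+\beta z'$ of $\partial Z$ has $|\alpha|+|\beta|\ge1$. If it lies in $\zeta_0+2K_R$ and $|\alpha|\ge|\beta|$, then

$$z\in[-2,2]\zeta_0+[-1,1]z'+4K_R.$$

Since $\zeta_0,z'\in Z$ and $RZ\subset K_R$, for fixed $z'$ this set is covered by at most $6/R^2$ translates of $6K_R$. The case $|\beta|\ge|\alpha|$ is symmetric.

In case (b), $z\in[0,1]\zeta_0+2K_R$, a set covered by at most $1/R$ translates of $3K_R$. Altogether,

$$\Pr(\rho(H,H_0)\le R)\le\Big(\frac R\theta\cdot\frac{12}{R^2}+\frac1R\Big)6^m\,\frac{\operatorname{vol}K_R}{\operatorname{vol}Z}.$$

Finally, replace $H$ by the opposite half-space whenever $P(H)>1/2$. This at most doubles the bound. Let $\mu$ be the law of the result, and apply (2.13). ∎

**Proof of Theorem 2.** Take $\mu$ from Lemma 2 with $\theta=1/(8\varepsilon\sqrt n)$. Put

$$\xi_H=P_n(H)-P(H),\qquad W=\mu\{H:\xi_H>\varepsilon\}.$$

Then $\eta\ge\Pr(W>0)\ge(EW)^2/EW^2$.

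*First moment.* Let $p=P(H)=\frac12-\tau$ with $0\le\tau\le\theta$. There are at least $1/(8\varepsilon)$ integers $k$ such that $y=k/n-p$ lies in $(\varepsilon,\varepsilon+1/(4n\varepsilon)]$. Each such $y$ satisfies $y\le5\varepsilon/4\le5/16$. Using $(s-\tau)^2\le s^2+\tau^2$ in (2.2), we obtain

$$I_p(y)\le I(y)+Cy^2\tau^2\le I(\varepsilon)+C/n.$$

By Stirling's formula, $\Pr(nP_n(H)=k)\ge cn^{-1/2}e^{-nI_p(y)}$. Summing over $k$ and integrating over $H$ gives

$$EW\ge\frac c{\varepsilon\sqrt n}\,e^{-nI(\varepsilon)}. \tag{2.14}$$

*Second moment.* For two half-spaces $H,H'$ with $P(H)=p\in(0,1)$, put

$$\gamma=\frac{P(H\setminus H')}{p}+\frac{P(H'\setminus H)}{1-p}\ge\rho(H,H').$$

Condition on which sample points lie in $H$. Then $n(\xi_{H'}-\xi_H)$ is a constant plus a sum of $n$ independent variables, each with values in $\{0,1\}$ or in $\{-1,0\}$. Its conditional mean is $-n\gamma\xi_H$, and its conditional variance is at most $n\gamma$.

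On the event $\xi_H>\varepsilon$, Bernstein's inequality therefore bounds the conditional probability of $\xi_{H'}\ge\xi_H$ by $\exp(-\frac38n\varepsilon^2\gamma)$. Splitting according to which of $\xi_H,\xi_{H'}$ is larger, we get

$$\Pr(\xi_H>\varepsilon,\ \xi_{H'}>\varepsilon)\le\big(\Pr(\xi_H>\varepsilon)+\Pr(\xi_{H'}>\varepsilon)\big)\exp(-\tfrac38d\lambda\rho(H,H')).$$

Thus $EW^2\le2M\,EW$, where

$$M=\sup_H\int\exp(-\tfrac38d\lambda\rho(H,H'))\,\mu(dH').$$

Put $L=\log(e\lambda)\ge1$. By (2.12), a ball of radius $j/\lambda$, $j\ge1$, has $\mu$-measure at most $\theta^{-1}C^d(j/\lambda)^dL^{(d+1)/2}$; this is trivial when $j>\lambda$. Hence

$$M\le\theta^{-1}C^d\lambda^{-d}L^{(d+1)/2}\sum_{j\ge1}\big(je^{-3(j-1)/8}\big)^d\le\theta^{-1}C^d\lambda^{-d}L^{(d+1)/2}. \tag{2.15}$$

Now $\eta\ge EW/(2M)$ and $\theta/(\varepsilon\sqrt n)=1/(8d\lambda)$. So (2.14) and (2.15) give (2.5). ∎

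**Proof of Theorem 3.** For the lower bound, take $\varepsilon=\nu^{-1/4}$ in Theorem 2. Then $\lambda=\sqrt\nu$, and $nI(\varepsilon)\le2n\varepsilon^2+2d$ by (2.3).

For the upper bound we may assume $\varepsilon\le1$. Let $C_1\ge1$ be a large absolute constant. Suppose first that $n\varepsilon^4\le C_1d\log\nu$, so that $n\varepsilon^2/d\le\sqrt{C_1\nu\log\nu}$. If $n\varepsilon^2\ge Cd$, the required bound on $\eta e^{2n\varepsilon^2}$ follows from (1.4). Otherwise it follows from $\eta\le1$.

Suppose next that $n\varepsilon^4>C_1d\log\nu$. We use a large second sample, as Devroye [4] did. Let $N=n+\lceil n\nu\rceil$. On the event $D_n>\varepsilon$, choose from the first $n$ observations an $H$ with $|\xi_H|>\varepsilon$. By Chebyshev's inequality, with conditional probability at least $3/4$ the frequency of $H$ among $X_{n+1},\dots,X_N$ is within $1/\nu$ of $P(H)$. In that case $|P_N(H)-P(H)|\le2/\nu$. So, with $\varepsilon'=\varepsilon-2/\nu\ge\varepsilon/2$,

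$$\eta\le\tfrac43\Pr\Big(\sup_H|P_n(H)-P_N(H)|>\varepsilon'\Big).$$

Condition on $P_N$. Half-spaces cut out at most $(eN/(d+1))^{d+1}\le(C\nu^2)^{d+1}$ subsets of the $N$ observations. The relative entropy bound for binomial tails also holds for sampling without replacement [21, Theorems 1 and 4]. By (2.3),

$$\eta\le(C\nu^2)^{d+1}\exp\big(-2n\varepsilon'^2-\tfrac49n\varepsilon'^4\big)\le(C\nu^2)^{d+1}\exp\big(8d-n\varepsilon^4/36\big)\,e^{-2n\varepsilon^2}.$$

For $C_1$ large enough, the right side is at most $e^{-2n\varepsilon^2}$. ∎

The constants in (2.4) are not optimized. The bounds in (2.6) differ by a factor $\nu\,(C\log\nu)^{d+1}$, and we do not know whether the logarithm in (2.5) can be removed.

## § 3. Three Examples

**Example 1.** *Continuous marginals.* For $d\ge2$, condition (1.3) holds for every elliptical distribution with a nonsingular shape matrix and no atom at its centre. It also holds for the uniform distribution on a cube. So all three theorems apply to the two examples of [1].

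The condition holds equally for any nonatomic distribution on the curve $(s,s^2,\dots,s^d)$, since a hyperplane meets this curve in at most $d$ points. It holds for any nonsingular Gaussian distribution, however fast the eigenvalues of its covariance decrease. In each case $ED_n\ge0.03\sqrt{d/n}$ for $n\ge d$.

**Example 2.** *Nested subspaces.* Absence of atoms does not suffice for this lower bound. Let $d\ge2$ and $\beta>1$. Let $Q_j$ have a density on the span of the first $j$ coordinate vectors, and put $P=\sum_{j\le d}p_jQ_j$ with $p_j$ proportional to $j^{-\beta}$. In this example the constants depend on $\beta$.

For every $j\le d$,

$$r_k\le j+(k+1)\sum_{i>j}p_i.$$

In the other direction, observations from distinct components are almost surely linearly independent. So $r_k+1\ge\sum_j(1-(1-p_j)^{k+1})$, and also $r_k\ge1$. These bounds show that $r_k\asymp\min(k^{1/\beta},d)$. By (2.1) and Theorem 1, for $n\ge d^\beta$,

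$$\sqrt n\,ED_n\asymp\begin{cases}d^{1-\beta/2},&1<\beta<2,\\ \log d,&\beta=2,\\ 1,&\beta>2.\end{cases} \tag{3.1}$$

**Example 3.** *Infinite dimension.* For any $P$ on a separable Hilbert space, Theorem 1 gives

$$ED_n=O(n^{-1/2})\quad\text{if and only if}\quad\sum_{k\ge1}q_k/\sqrt k<\infty. \tag{3.2}$$

Suppose that $P$ puts masses $p_j$ on an orthonormal sequence. Half-spaces then cut out every subset of the support, so $D_n$ is the total variation distance. Here $q_k=\sum_jp_j(1-p_j)^k$, and (3.2) becomes the condition $\sum_j\sqrt{p_j}<\infty$ of Borisov and Durst (see [22]). Thus the known rate for discrete distributions and the rate $\sqrt{d/n}$ are two cases of (2.4).

## § 4. Consequences for the Testing of Data Structure

In the test discussed in [1], an observed projection is compared with the typical size of $D_n$ under a null distribution $P$. That size is taken from two formulas which Öhrvik [3] fitted to simulations. As reported in [1], they are

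$$\eta\approx2\exp\{-2n\varepsilon^2+(d-1)\log(2e\nu)/\sqrt\pi\}, \tag{4.1}$$

$$\eta\approx2\exp\{-2n\varepsilon^2+2.464(d-1)\}. \tag{4.2}$$

Consider first the centre of the distribution. The bounded differences inequality gives $\Pr(|D_n-ED_n|>t)\le2e^{-2nt^2}$. By Theorem 1, under (1.3) and for $n\ge d$,

$$0.02\,\nu^{-1/2}\le D_n\le C\nu^{-1/2} \tag{4.3}$$

with probability at least $1-2e^{-cd}$. So the noise level $(1.232/\nu)^{1/2}$ derived from (4.2) has the correct order for every null distribution satisfying (1.3).

In the tail, (4.2) is too small. For $d\ge2$ and any $P$ satisfying (1.3), Theorem 3 shows that $A_n(P)\to\infty$. Hence no constant multiple of (4.2) bounds $\eta$ for all $n$ and $\varepsilon$. In contrast, $(d-1)/\sqrt\pi>(d+1)/2$ when $d\ge17$. So the right side of (4.1) is a valid upper bound for every $P$ once $d\ge17$ and $\nu$ exceeds an absolute constant. For large $d$ and $\nu$, its coefficient $1/\sqrt\pi=0.564\ldots$ may be replaced by any number above $1/2$. Under (1.3) it cannot be replaced by a number below $1/2$.

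When (1.3) fails, as it may for discrete data or data with many exact zeros, the order of $ED_n$ is obtained by replacing $d$ with $d_n(P)$. This quantity can be estimated without searching over directions. The statistic

$$\sum_{k=1}^{n-1}(\sqrt k-\sqrt{k-1})\,1\{X_{k+1}\notin\operatorname{aff}(X_1,\dots,X_k)\}$$

is computed by Gaussian elimination and is unbiased for $\sqrt{d_{n-1}(P)}$. Only exact affine dependence lowers the order of $ED_n$: convolving $P$ with any density, however concentrated, raises $d_n(P)$ to $\min(n,d)$.

## References

[1] Zhu, L., The probability inequalities for the supreme of the empirical processes and applications to the testing of data structure, *Chin. Ann. of Math.*, **12B** (1991), 445–453.

[2] Huber, P. J., Spurious structure? or improved bounds for the Kolmogorov index, Research Report, Harvard Univ. (1988). Cited after [1].

[3] Öhrvik, J., Structure in noise (1987); On the distribution of the Kolmogorov distance in the worst direction (1988), Research Reports, Univ. of Stockholm. Cited after [1].

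[4] Devroye, L., Bounds for the uniform deviation of empirical measures, *J. Multivariate Anal.*, **12** (1982), 72–79.

[5] van der Vaart, A. W. & Wellner, J. A., *Weak Convergence and Empirical Processes*, Springer (1996).

[6] Talagrand, M., Sharper bounds for Gaussian and empirical processes, *Ann. Probab.*, **22** (1994), 28–76.

[7] Haussler, D., Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A*, **69** (1995), 217–232.

[8] Long, P. M., On the sample complexity of PAC learning half-spaces against the uniform distribution, *IEEE Trans. Neural Networks*, **6** (1995), 1556–1559.

[9] Balcan, M.-F. & Long, P. M., Active and passive learning of linear separators under log-concave distributions, *Proc. COLT* (2013).

[10] Bickel, P. J., Kur, G. & Nadler, B., Projection pursuit in high dimensions, *Proc. Natl. Acad. Sci. USA*, **115** (2018), 9151–9156.

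[11] Montanari, A. & Zhou, K., Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks, arXiv:2206.06526.

[12] Kontorovich, A. & Larsen, K. G., A fine-grained understanding of uniform convergence for halfspaces, arXiv:2605.06004.

[13] Berend, D. & Kontorovich, A., A sharp estimate of the binomial mean absolute deviation with applications, *Statist. Probab. Lett.*, **83** (2013), 1254–1259.

[14] Adler, R. J. & Samorodnitsky, G., Tail behaviour for the suprema of Gaussian processes with applications to empirical processes, *Ann. Probab.*, **15** (1987), 1339–1351.

[15] Tyler, D. E., A distribution-free M-estimator of multivariate scatter, *Ann. Statist.*, **15** (1987), 234–251.

[16] Barthe, F., On a reverse form of the Brascamp–Lieb inequality, *Invent. Math.*, **134** (1998), 335–361.

[17] Forster, J., A linear lower bound on the unbounded error probabilistic communication complexity, *J. Comput. System Sci.*, **65** (2002), 612–625.

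[18] Diakonikolas, I., Kane, D. M. & Tzamos, C., Forster decomposition and learning halfspaces with noise, *Proc. NeurIPS* (2021).

[19] Ball, K., Shadows of convex bodies, *Trans. Amer. Math. Soc.*, **327** (1991), 891–901.

[20] Vitale, R. A., Expected absolute random determinants and zonoids, *Ann. Appl. Probab.*, **1** (1991), 293–300.

[21] Hoeffding, W., Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.

[22] Dudley, R. M., *Uniform Central Limit Theorems*, Cambridge Univ. Press (1999).
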